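# When the Lipschitz-Type Condition Can Be Removed from Pseudomonotone Equilibrium Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weak convergence theorem of Rehman et al. for pseudomonotone equilibrium problems assumes a Lipschitz-type condition and weak upper semicontinuity in the first variable. We study when these hypotheses can be removed for solvable problems whose bifunction is convex and lower semicontinuous in the second variable. If the feasible set has an interior point, an explicit method converges strongly with upper sign continuity in place of both hypotheses. It uses no convex subproblem, projection or linesearch. With one projection per iteration, it converges strongly on every problem covered by the earlier theorem. In a separable Hilbert space, we then characterize the feasible sets on which some deterministic method, given finitely many sections of the bifunction at each stage, converges without the Lipschitz-type condition. A bounded set has this property exactly when a countable set meets all of its shrunken copies. Compact ellipsoids qualify, whereas the Hilbert cube does not.

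**Keywords:** equilibrium problem; pseudomonotone bifunction; Lipschitz-type condition; upper sign continuity; strong convergence; variational inequality problems

## 1. Introduction

Consider a real Hilbert space $\mathbb E$, a nonempty closed convex set $C\subset\mathbb E$ and a bifunction $f:C\times C\to\mathbb R$ that vanishes on the diagonal. The *equilibrium problem* is to

$$\text{find } p\in C \text{ such that } f(p,y)\ge0,\quad\forall\,y\in C.\tag{1}$$

We denote its solution set by $S$ and call $f(x,\cdot)$ the *section* of $f$ at $x$. Variational inequalities, saddle point problems and Nash equilibria all fit this model [1,2].

Korpelevich's extragradient method [3] was extended to (1) in [4]. Lyashko and Semenov [6], following Popov [5], reduced its cost to one new section per iteration. Rehman et al. [8] added inertia, a variable stepsize and the half-space device of [7]. Their main result, [8, Theorem 1], asserts weak convergence under Assumption 1 below, which includes a Lipschitz-type condition and weak upper semicontinuity of $f(\cdot,y)$. Each iteration solves two convex programs and uses the Lipschitz-type constants.

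These requirements have been relaxed in several ways. Adaptive stepsizes avoid knowledge of the constants [9], and for monotone variational inequalities they need only local Lipschitz continuity [10,11]. Linesearch methods [4,12] replace the Lipschitz-type condition by joint continuity of $f$. The subgradient methods of [13,14] need no linesearch, but assume a form of paramonotonicity. Konnov's methods [15] treat nonsmooth finite-dimensional problems through inner loops. For variational inequalities, Díaz Millán [16] recently obtained strong convergence without projections onto $C$, using either uniform continuity and an Armijo search or an oracle for the Minty gap.

In this study we ask when the Lipschitz-type condition can simply be deleted. We consider solvable pseudomonotone problems with convex lower semicontinuous sections, and prove two main results.

- **Theorem 1** gives an explicit method that converges in norm to the solution nearest to its starting point. If $C$ has an interior point, the only regularity needed in the first variable is upper sign continuity, and the method never projects. A version with one projection per iteration covers all problems admitted in [8, Theorem 1].
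- **Theorem 2** characterizes, for separable $\mathbb E$, the sets $C$ on which some deterministic method that reads sections can do without the Lipschitz-type condition. On these sets, weak upper semicontinuity can also be reduced to upper sign continuity, and the convergence can be made strong. On all other sets, every such method fails on some problem with a unique solution.

To our knowledge, both results are new. The stepsizes in Theorem 1 tend to zero, so we claim no gain in speed on Lipschitz-type problems. The counterexamples in Theorem 2 have sections defined on $C$, and these need not extend continuously to $\mathbb E$.

Several ingredients come from earlier work. Coupling the iterate to a second variable in order to dissipate energy is an idea of You and Mallada [17] and Zheng et al. [18], who use a linear coupling for saddle point problems. Our coupling clips a displacement, as is done for minimization in [19]. Switching between objective and constraint directions goes back to Polyak [20], and anchoring to Halpern [21]. Theorem 2 uses Haugazeau's outer approximations [22] and a resisting oracle in the sense of [23]. Its selection of nested large sets resembles Stegall's construction [24].

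Section 2 collects the assumptions and auxiliary lemmas. Section 3 presents the method, and Section 4 proves the characterization. Section 5 treats variational inequalities, and Section 6 gives examples.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a closed convex set $K$, $\mathbb B(a,r)$ for a closed ball, and $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$. The hypotheses of [8] concern a bifunction defined on $\mathbb E\times\mathbb E$.

**Assumption 1** ([8]).

- $(f_1)$ For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- $(f_2)$ There are $c_1,c_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in\mathbb E$.
- $(f_3)$ If $x_j,y\in C$ and $x_j\rightharpoonup x$, then $\limsup_j f(x_j,y)\le f(x,y)$.
- $(f_4)$ Every section is convex and subdifferentiable on $\mathbb E$.

Our standing hypotheses involve only the values of $f$ on $C\times C$.

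**Assumption 2.**

- $(A_1)$ Condition $(f_1)$ holds.
- $(A_2)$ Every section is convex and lower semicontinuous on $C$.
- $(A_3)$ If $x,y\in C$ and $f(x+t(y-x),y)\ge0$ for all $t\in(0,1)$, then $f(x,y)\ge0$.

Condition $(A_3)$ is the *upper sign continuity* used in existence theory [25]. It follows from upper semicontinuity of $f(\cdot,y)$ along segments, and hence from $(f_3)$. Thus Assumption 1 implies Assumption 2.

We use Baire's theorem and three standard facts about Banach spaces:

- A finite, convex, lower semicontinuous function on a closed convex set is continuous and subdifferentiable at interior points [26].
- A closed convex absorbing set is a neighbourhood of $0$.
- The span of a closed, bounded, symmetric convex set is complete in the norm having that set as unit ball.

**Lemma 1** ([27]). *Suppose $a_j\ge0$ and $a_{j+1}\le(1-B_j)a_j+B_jd_j$, where $B_j\in[0,1]$, $\sum B_j=\infty$ and $\limsup d_j\le0$. Then $a_j\to0$.*

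The next lemma is a form of Minty's classical argument.

**Lemma 2.** *Let Assumption 2 hold, let $x,y\in C$ and put $y_t=x+t(y-x)$. If $f(y_{1/m},x)\le0$ for all integers $m\ge2$, then $f(x,y)\ge0$. Consequently,*

$$S=\{p\in C: f(y,p)\le0,\ \forall\,y\in C\},\tag{2}$$

*and $S$ is closed and convex.*

**Proof.** If $z=(1-s)b+sc$ with $b,c\in C$ and $0<s<1$, then $0\le(1-s)f(z,b)+sf(z,c)$. Hence $f(z,b)\le0$ implies $f(z,c)\ge0$.

Given $t\in(0,1)$, take $s=1/m<t$. The observation gives $f(y_s,y_t)\ge0$, so $f(y_t,y_s)\le0$ by $(A_1)$. A second application gives $f(y_t,y)\ge0$, and $(A_3)$ yields $f(x,y)\ge0$. This proves one inclusion in (2), and the other follows from $(A_1)$. The set in (2) is closed and convex by $(A_2)$. □

The proof uses no inner product. In the presence of interior points, it is enough to verify the inequalities in (2) outside a meagre set.

**Lemma 3.** *Let $Q$ be a closed convex set with nonempty interior in a Banach space $X$, and let $f$ satisfy Assumption 2 on $Q$. Let $x\in Q$ and let $N\subset X$ be meagre. If $f(y,x)\le0$ for all $y\in Q\setminus N$, then $f(x,y)\ge0$ for all $y\in Q$.*

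**Proof.** The set $N'=\bigcup_{m\ge2}\big(x+m(N-x)\big)$ is meagre. For $y\in Q\setminus N'$, all the points $y_{1/m}$ lie in $Q\setminus N$, so $f(x,y)\ge0$ by Lemma 2. Such points $y$ are dense in $\operatorname{int}Q$, where $f(x,\cdot)$ is continuous. Hence $f(x,\cdot)\ge0$ on $\operatorname{int}Q$.

For $y\in Q$, $z\in\operatorname{int}Q$ and $s\in(0,1)$, the point $(1-s)y+sz$ is interior. Therefore $0\le(1-s)f(x,y)+sf(x,z)$. Let $s\to0$. □

## 3. An Explicit Method and Its Convergence Analysis

In this section Assumption 2 holds, $S\ne\emptyset$, and we are in one of two cases.

**Case (a).** The set $C$ has nonempty interior. We put $K=\mathbb E$.

**Case (b).** The set $C$ is arbitrary, $(f_3)$ and $(f_4)$ hold, and

$$\sup_j f(x_j,z)<\infty\quad\text{for every } z\in\mathbb E\text{ and every weakly convergent }\{x_j\}\subset C.\tag{3}$$

We put $K=C$ and take subgradients of the sections on $\mathbb E$.

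Assumption 1 falls under Case (b): to obtain (3), apply $(f_2)$ with $x=x_j$ and a fixed $y\in C$, and then use $(f_3)$.

The parameters $\lambda_n,\delta_n\in(0,1]$ and $\beta_n\in(0,\frac12]$ must satisfy

$$\sum\beta_n=\infty,\qquad\delta_n\to0,\qquad\frac{\lambda_n^2}{\beta_n}\to0,\qquad\frac{\beta_n}{\lambda_n\delta_n}\to0,\qquad1\le\frac{\delta_n}{\delta_{n+1}}\le1+\lambda_n.\tag{4}$$

These conditions imply $\lambda_n/\delta_n\to0$ and $\sum\lambda_n=\infty$. One admissible choice is

$$\beta_n=\frac1{n+3},\qquad\delta_n=\frac1{(n+3)^{1/4}},\qquad\lambda_n=\frac1{\sqrt{n+3}\,\ln(n+3)}.\tag{5}$$

---

**Algorithm 1** (Coupled subgradient method for pseudomonotone *EP*)

**Initialization:** Choose $a\in K$ and set $u_0=v_0=a$.

**Step 1:** Put $\tau_n=0$ if $\|v_n-u_n\|\le\delta_n$, and $\tau_n=\frac12\big(1-\delta_n/\|v_n-u_n\|\big)$ otherwise. Compute

$$u_{n+1}=\beta_na+(1-\beta_n)\big(u_n+\tau_n(v_n-u_n)\big),$$

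$$w_n=\beta_na+(1-\beta_n)\big(v_n-\tau_n(v_n-u_n)\big).$$

**Step 2:** In Case (a) with $w_n\notin\operatorname{int}C$, take $\xi_n\ne0$ such that $\langle\xi_n,y-w_n\rangle\le0$ for all $y\in C$. Otherwise take $\xi_n\in\partial_2f(w_n,w_n)$.

**Step 3:** Put $g_n=\xi_n/\|\xi_n\|$, or $g_n=0$ if $\xi_n=0$. Compute

$$v_{n+1}=P_K(w_n-\lambda_ng_n),$$

increase $n$ by one and go to Step 1.

---

All iterates lie in $K$, and in Case (a) the map $P_K$ is the identity. Define

$$H_n=\{y\in\mathbb E:\langle g_n,y-w_n\rangle>0\}\ \text{ if }g_n\ne0,\qquad H_n=\mathbb E\ \text{ if }g_n=0.$$

Then $\operatorname{dist}(y,H_n)=\max\{0,\langle g_n,w_n-y\rangle\}$. Step 2 and (2) give

$$\langle g_n,w_n-p\rangle\ge0,\quad\forall\,p\in S,\tag{6}$$

$$y\in C\cap H_n\ \Longrightarrow\ w_n\in C\text{ and }f(w_n,y)\ge0.\tag{7}$$

In Case (b), the conclusion of (7) holds for all $y\in H_n$. We use the notation

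$$p^*=P_S(a),\qquad s_n=\tau_n\|v_n-u_n\|,\qquad\Phi_n(y)=\|u_n-y\|^2+\|v_n-y\|^2,$$

together with $\gamma=\sup_n\lambda_n^2/\beta_n$ and $\Gamma=2\|a-p^*\|^2+\gamma$.

**Lemma 4.** *For every $y\in K$, the inequality*

$$\Phi_{n+1}(y)\le(1-\beta_n)\Phi_n(y)+\beta_nb_n-\delta_ns_n-2\lambda_n\langle g_n,w_n-y\rangle+\lambda_n^2\tag{8}$$

*holds both with $b_n=2\|a-y\|^2$ and with $b_n=2\langle a-y,u_{n+1}+w_n-2y\rangle$. Moreover,*

$$\Phi_n(p^*)\le\Gamma,\qquad\Phi_{n+1}(p^*)\le\Phi_n(p^*)+\Gamma\beta_n-\delta_ns_n.\tag{9}$$

**Proof.** Let $\bar u=u_n+\tau_n(v_n-u_n)$, $\bar v=v_n-\tau_n(v_n-u_n)$ and $d=\|v_n-u_n\|$. If $\tau_n>0$, then $(1-\tau_n)d=(d+\delta_n)/2\ge\delta_n$. Thus, for every value of $\tau_n$,

$$\|\bar u-y\|^2+\|\bar v-y\|^2=\Phi_n(y)-2\tau_n(1-\tau_n)d^2\le\Phi_n(y)-2\delta_ns_n.$$

For $z'=\beta_na+(1-\beta_n)z$, the quantity $\|z'-y\|^2-(1-\beta_n)\|z-y\|^2$ is at most $\beta_n\|a-y\|^2$, by convexity. It is also at most $2\beta_n\langle a-y,z'-y\rangle$, because $\|b+c\|^2\le\|b\|^2+2\langle c,b+c\rangle$. Apply either bound to $z=\bar u$ and $z=\bar v$. Since $2(1-\beta_n)\ge1$ and

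$$\|v_{n+1}-y\|^2\le\|w_n-y\|^2-2\lambda_n\langle g_n,w_n-y\rangle+\lambda_n^2,$$

we obtain (8).

With $y=p^*$, the first form of (8) and (6) give $\Phi_{n+1}(p^*)\le(1-\beta_n)\Phi_n(p^*)+\Gamma\beta_n-\delta_ns_n$. As $\Phi_0(p^*)\le\Gamma$, induction proves (9). □

In particular, all three sequences are bounded. For an interval of indices $I=\{k,\dots,l-1\}$ with $1\le k<l$, put

$$\Lambda(I)=\sum_{n\in I}\lambda_n,\qquad\rho(I)=\delta_{k-1}+\sum_{n\in I}(s_n+\beta_n),\qquad H(I)=\bigcup_{n\in I}H_n.$$

**Lemma 5.** *There is a constant $M$, depending only on $\|a-p^*\|$ and the parameter sequences, such that for every such interval:*

*(i) the points $u_n,v_n$ $(k\le n\le l)$ and $w_n$ $(n\in I)$ lie within $M\rho(I)$ of $u_k$;*

*(ii) $\operatorname{dist}(y,H(I))\le M(1+\|y-a\|)^2\rho(I)/\Lambda(I)$ for all $y\in K$.*

**Proof.** The algorithm gives

$$\|u_{n+1}-u_n\|\le s_n+\beta_n\|a-u_n\|,\qquad\|w_n-u_{n+1}\|\le\delta_n,\qquad\|v_{n+1}-w_n\|\le\lambda_n.$$

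Since $\{\delta_n\}$ is nonincreasing and $\{\lambda_n/\delta_n\}$ is bounded, (i) follows from (9).

Summing the first form of (8) over $I$ yields

$$2\Lambda(I)\min_{n\in I}\langle g_n,w_n-y\rangle\le\Phi_k(y)-\Phi_l(y)+(2\|a-y\|^2+\gamma)\sum_{n\in I}\beta_n.$$

By (i) and (9), $|\Phi_k(y)-\Phi_l(y)|$ is at most a constant times $(1+\|y-a\|)\rho(I)$. Enlarging $M$ gives (ii). □

**Lemma 6.** *Let $I_j$ be intervals with first elements $k_j$ such that $\Lambda(I_j)\ge1$ and $\rho(I_j)\to0$. If $u_{k_j}\rightharpoonup x$, then $x\in S$.*

**Proof.** By Lemma 5, $w_{n_j}\rightharpoonup x$ for any choice of $n_j\in I_j$, and $\operatorname{dist}(y,H(I_j))\to0$ for each $y\in K$.

*Case (a).* The sets $U_i=\bigcup_{j\ge i}H(I_j)$ are open and dense in $\mathbb E$. Hence $N=\mathbb E\setminus\bigcap_iU_i$ is meagre, and $C\setminus N\ne\emptyset$. Take any $y\in C\setminus N$. For infinitely many $j$ there is $n_j\in I_j$ with $y\in H_{n_j}$. By (7) and $(A_1)$, the corresponding points $w_{n_j}$ lie in the closed convex set $\{z\in C:f(y,z)\le0\}$. Thus $x\in C$ and $f(y,x)\le0$. Lemma 3 gives $x\in S$.

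*Case (b).* Here $x\in C$. Fix $y\in C$, and choose $n_j\in I_j$ and $y_j\in H_{n_j}$ with $y_j\to y$. By (3), the convex lower semicontinuous function $\Psi=\sup_jf(w_{n_j},\cdot)$ is finite on $\mathbb E$, so it is continuous. Choose $t_j\in(0,1)$ with $t_j\to0$ and $z_j:=y+(y_j-y)/t_j\to y$. Then

$$0\le f(w_{n_j},y_j)\le(1-t_j)f(w_{n_j},y)+t_j\Psi(z_j).$$

Hence $\liminf_jf(w_{n_j},y)\ge0$, and $(f_3)$ gives $f(x,y)\ge0$. □

**Theorem 1.** *Let Assumption 2 hold with $S\neq\emptyset$, and let the parameters satisfy (4). In Case (a) and in Case (b), the sequences $\{u_n\}$, $\{v_n\}$ and $\{w_n\}$ of Algorithm 1 converge strongly to $P_S(a)$. In particular, this holds with $K=C$ for every solvable problem satisfying Assumption 1.*

**Proof.** Write $\Phi_n=\Phi_n(p^*)$. Split the positive integers into consecutive intervals $I_j=\{k_j,\dots,k_{j+1}-1\}$ with $1\le\Lambda(I_j)\le2$. Put

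$$B_j=\sum_{n\in I_j}\beta_n,\qquad\Delta_j=\sum_{n\in I_j}\delta_ns_n,\qquad\varepsilon_j=\max_{n\in I_j}\frac{\beta_n}{\lambda_n\delta_n}.$$

By (4), we have $\sum B_j=\infty$, $\varepsilon_j\to0$ and

$$B_j\le2\varepsilon_j\delta_{k_j},\qquad\delta_{k_j}\le e^2\delta_n\quad(n\in I_j).\tag{10}$$

Summing the second form of (8) over $I_j$ and using (6), we obtain

$$\Phi_{k_{j+1}}\le(1-B_j)\Phi_{k_j}+B_j\big(\theta_j-\Delta_j/B_j\big),\tag{11}$$

where

$$\theta_j=\max_{n\in I_j}\Big\{2\langle a-p^*,u_{n+1}+w_n-2p^*\rangle+\frac{\lambda_n^2}{\beta_n}+\Phi_{k_j}-\Phi_n\Big\}.$$

By (9), $|\theta_j|\le T$ for some constant $T$.

We claim that $\limsup_j(\theta_j-\Delta_j/B_j)\le0$. Otherwise $\theta_j-\Delta_j/B_j\ge c>0$ along a subsequence. Along it, $\Delta_j\le TB_j$, so (10) gives

$$\sum_{n\in I_j}s_n\le e^2\Delta_j/\delta_{k_j}\le2e^2T\varepsilon_j\to0.$$

Hence $\rho(I_j)\to0$ along this subsequence. Pass to a further subsequence with $u_{k_j}\rightharpoonup x$. Lemma 6 gives $x\in S$, and Lemma 5(i) gives

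$$\theta_j\to4\langle a-p^*,x-p^*\rangle\le0.$$

This contradicts $\theta_j\ge c$ and proves the claim.

Since $B_j\to0$, Lemma 1 applies to (11) for large $j$, so $\Phi_{k_j}\to0$. For $n\in I_j$, (9) gives $\Phi_n\le\Phi_{k_j}+\Gamma B_j$. Therefore $u_n\to p^*$ and $v_n\to p^*$. Finally, $\|w_n-u_{n+1}\|\le\delta_n\to0$. □

When $f$ is uniformly continuous, the same run has a dimension-free rate. Let $\omega(t)$ be the supremum of $f(x',y')-f(x,y)$ over points of $C$ with $\|x'-x\|\le t$ and $\|y'-y\|\le t$.

**Proposition 1.** *In Case (a), let $C$ be bounded with $\mathbb B(z,r)\subset C$, and use the parameters (5). There is a constant $c$, depending only on $r$, $\operatorname{diam}C$ and $\|a-p^*\|$, such that for each integer $N\ge c$ some $w_m\in C$ with $N\le m<2N$ satisfies*

$$\inf_{y\in C}f(w_m,y)\ge-\omega\big(cN^{-1/4}\ln N\big).$$

**Proof.** By (9), $\sum_{N\le n<2N}\delta_ns_n\le2\Gamma$, so $\sum_{N\le n<2N}s_n=O(N^{1/4})$. This range contains $\lfloor\sqrt N\rfloor$ disjoint intervals of length $\lfloor\sqrt N\rfloor$. One of them, say $I$, has $\rho(I)=O(N^{-1/4})$, and $1/\Lambda(I)=O(\ln N)$. Lemma 5 gives $\varepsilon=O(N^{-1/4}\ln N)$ such that $\operatorname{dist}(\cdot,H(I))<\varepsilon$ on $C$ and $\|w_n-w_m\|\le\varepsilon$ for $n,m\in I$.

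Let $N$ be so large that $\varepsilon\le r$. For $y\in C$, the ball of radius $\varepsilon$ about $y+(\varepsilon/r)(z-y)$ lies in $C$. It contains a point $y'\in H_n$ for some $n\in I$, and (7) gives $w_n\in C$ and $f(w_n,y')\ge0$. In particular, some $m\in I$ has $w_m\in C$. Any such $m$ satisfies $f(w_m,y)\ge-\omega\big(\varepsilon(1+\operatorname{diam}C/r)\big)$ for all $y\in C$. □

## 4. Feasible Sets on Which the Lipschitz-Type Condition Can Be Removed

Case (a) imposes a geometric condition on $C$. We now find the condition that is actually necessary, allowing arbitrary algorithms.

**Definition 1.** A *method on $C$* is a deterministic rule that, for each $n\ge1$, selects a query $x_n\in C$ and an output $u_n\in\mathbb E$ as functions of the sections $f(x_1,\cdot),\dots,f(x_{n-1},\cdot)$ on $C$.

Memory and computation are unrestricted. The definition therefore allows exact convex subproblems over $C$, linesearches, inertia, averaging and restarts.

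**Definition 2.** A nonempty bounded closed convex set $Q$ is *pierceable* if some countable set $D\subset Q$ meets every shrunken copy

$$p+t(Q-p),\qquad p\in Q,\quad0<t\le1.$$

We then say that $D$ pierces $Q$.

**Lemma 7.** *Let $D$ pierce $Q$, and let $f$ satisfy Assumption 2 on $Q$. If $x\in Q$ and $f(z,x)\le0$ for all $z\in D$, then $f(x,y)\ge0$ for all $y\in Q$.*

**Proof.** We may assume that $Q$ is not a singleton. Write $D=\{z_1,z_2,\dots\}$, and translate so that the point $\sum_i2^{-i}z_i\in Q$ is the origin. The set $Q-Q$ is weakly compact, convex and symmetric. Let $X$ be the Banach space with this unit ball. Its topology is finer than that induced by $\mathbb E$, so $Q$ is closed in $X$ and Assumption 2 remains valid there. All topological notions in the rest of the proof refer to $X$.

For $q\in Q$, some $z_i$ equals $(q+q')/2$ with $q'\in Q$. Substituting this in the series gives $0=\epsilon q+(1-\epsilon)q''$, where $\epsilon=2^{-i-1}$ and $q''\in Q$. Thus $Q$ contains all small positive and negative multiples of $q$. By convexity, $Q$ is absorbing in $X$, so it has nonempty interior $Q^\circ$. Also, $D$ is dense in $Q$, because $p+t(Q-p)$ lies within distance $t$ of $p$.

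For $z\in D\cap Q^\circ$, choose a subgradient $\xi_z\in X^*$ of $f(z,\cdot)$ at $z$. Put $H_z=\{y\in X:\xi_z(y-z)>0\}$, or $H_z=X$ if $\xi_z=0$. Since $\xi_z(x-z)\le f(z,x)\le0$, we have

$$x+m(z-x)\in\overline{H_z},\qquad m\ge2.\tag{12}$$

The set $V_m=x+(Q^\circ-x)/m$ is an open subset of $Q^\circ$, so $D\cap V_m$ is dense in it. By (12), the closure of the open set $U_m=\bigcup_{z\in D\cap V_m}H_z$ contains $Q$. Hence $Q\setminus U_m$ is nowhere dense.

Let $y\in Q\cap\bigcap_mU_m$. For each $m$ there is $z\in V_m$ with $f(z,y)\ge0$, and so $f(y,z)\le0$. Since $\|z-x\|_X\le1/m$, lower semicontinuity gives $f(y,x)\le0$. Lemma 3 completes the proof. □

For the converse, let $\mathbb E$ be separable, let $a\in C$ and $r>0$, and suppose that $Q=C\cap\mathbb B(a,r)$ is not pierceable. For $z\in Q$ and $\eta>0$, consider the reflected copy $R_\eta(z)=z-\eta(Q-z)$. Then

$$p\in R_\eta(z)\iff z\in p+\tfrac{\eta}{1+\eta}(Q-p).$$

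If countably many sets $R_{1/m}(z)$ covered $Q$ for every $m$, their centres $z$ would pierce $Q$. We can therefore fix $\eta>0$ for which no countable cover exists. Call a subset of $Q$ *large* if it cannot be covered by countably many sets $R_\eta(z)$ with $z\in Q$. Put

$$\sigma=3/\eta,\qquad A=2+\sigma+\sigma^2,\qquad\ell_0(y)=A\big(\|y-a\|/r-1\big).$$

**Lemma 8.** *In this setting, for every large set $E$ and every $x\in Q$, there is a continuous affine function $\ell$ such that $\ell(x)\ge1$, $\ell\le\ell_0+2A$ on $C$, and $E\cap\{\ell\le-1\}$ is large.*

**Proof.** Let $z=(\sigma x+a)/(\sigma+1)\in Q$. Each point outside the closed convex set $R_\eta(z)$ lies in an open half-space whose closure misses $R_\eta(z)$. By separability, countably many of these half-spaces cover the complement of $R_\eta(z)$. Since $E\setminus R_\eta(z)$ is large, the closure of one of them has a large intersection with $E$.

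This closed half-space misses $z$, because $z\in R_\eta(z)$. We may thus write it as $\{h\le-3\}$, where $h$ is continuous and affine with $h(z)=0$. The inequality $h>-3$ on $R_\eta(z)$ gives $h\le\sigma$ on $Q$. From $\sigma h(x)+h(a)=0$ we get $h(x)\ge-1$ and $h(a)\ge-\sigma^2$.

For $y\in C$ and $s=1+\|y-a\|/r$, the point $a+(y-a)/s$ lies in $Q$. Therefore

$$h(y)\le s\sigma-(s-1)h(a)\le s(\sigma+\sigma^2).$$

Since $sA=\ell_0(y)+2A$, the function $\ell=h+2$ has all three properties. □

**Theorem 2.** *Let $\mathbb E$ be separable, let $C\subset\mathbb E$ be closed and convex, and let $a\in C$. The following statements are equivalent.*

*(i) There is a method on $C$ whose outputs converge weakly to a solution for every $f$ satisfying $(A_1)$, $(A_2)$, $(f_3)$ and $S\ne\emptyset$.*

*(ii) There is a method on $C$ whose outputs converge strongly to $P_S(a)$ for every $f$ satisfying Assumption 2 and $S\ne\emptyset$.*

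*(iii) The set $C\cap\mathbb B(a,r)$ is pierceable for all sufficiently large $r$.*

*If (iii) fails, every method fails on a problem of the class in (i) that has a unique solution.*

**Proof.** The implication (ii)⇒(i) holds because $(f_3)$ implies $(A_3)$.

**(iii)⇒(ii).** For each large integer $r$, let $D_r$ pierce $C\cap\mathbb B(a,r)$. Enumerate $\bigcup_rD_r$ as $x_1,x_2,\dots$, and put

$$C_n=\{y\in C:f(x_k,y)\le0\text{ for all }k<n\},\qquad u_n=P_{C_n}(a).$$

The sets $C_n$ are closed, convex and decreasing, and they contain $S$ by (2). Hence $\|u_n-a\|$ is nondecreasing and at most $\operatorname{dist}(a,S)$. For $m\ge n$,

$$\|u_m-u_n\|^2\le\|u_m-a\|^2-\|u_n-a\|^2.$$

Thus $u_n$ converges strongly to some $x\in\bigcap_nC_n$ with $\|x-a\|\le\operatorname{dist}(a,S)$. Lemma 7, applied for every large $r$, shows that $x\in S$. So $x=P_S(a)$.

**(i)⇒(iii).** Suppose that $Q=C\cap\mathbb B(a,r)$ is not pierceable, and fix any method. We construct two problems with different unique solutions that give the method identical answers.

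*Step 1: The answers.* Put $E_0=Q$ and $\mu_0=1$. When the method queries $x_n$, apply Lemma 8 to $E_{n-1}$, taking $x=x_n$ if $x_n\in Q$ and $x=a$ otherwise. This gives a function $\ell_n$ and a large closed convex set $E_n=E_{n-1}\cap\{\ell_n\le-1\}$. With $t_1,\dots,t_{n-1}>0$ already defined, choose $\mu_n\ge n$ such that

$$(\mu_n-1)t_j\ge2A,\qquad1\le j<n.\tag{13}$$

Set

$$t_n=\max_{0\le k\le n}\frac{\ell_k(x_n)}{\mu_k},\qquad\phi_n=\max_{0\le k\le n}(\ell_k-\mu_kt_n).$$

Here $t_n>0$, since $\ell_n(x_n)\ge1$ if $x_n\in Q$, and $\ell_0(x_n)>0$ otherwise. Also, $\phi_n(x_n)=0$. Return $\phi_n$ as the section at $x_n$.

*Step 2: Two candidate solutions.* The function $\chi=\sup_{k\ge0}\ell_k$ is convex and lower semicontinuous. It is finite on $C$, because $\ell_0\le\chi\le\ell_0+2A$ there. By weak compactness there is $p\in\bigcap_nE_n$. For $p_1=(1-s)p+sa$ with $0<s<1$, we have

$$\ell_0(p_1)\le-sA,\qquad\ell_k(p_1)\le-(1-s)+sA\quad(k\ge1).$$

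Fix $s$ so small that $\chi(p_1)<0$. The set $Q$ is not a singleton, so convexity of $\chi$ gives a point $p_2\in Q\setminus\{p_1\}$ with $\chi(p_2)<0$. Choose $\kappa>0$ with $\chi(p_i)\le-2\kappa$ for $i=1,2$, and define on $C$

$$\psi_i(y)=\max\big\{\chi(y),\ \kappa(\|y-p_i\|/r-2)\big\}.$$

Then $p_i$ is the unique minimizer of $\psi_i$. If $\chi(y)\le0$, then $y\in Q$, and hence $\psi_i(y)\le0$.

*Step 3: The bifunctions.* For $y\in C$, put

$$F_i(t,y)=\begin{cases}\sup_{k\ge0}\big(\ell_k(y)-\mu_kt\big),&t>0,\\[2pt]\psi_i(y)-t,&t\le0.\end{cases}$$

Each function $F_i(t,\cdot)$ is finite, convex and lower semicontinuous. The term with index $k$ is dominated by the term with index $0$ whenever $(\mu_k-1)t\ge2A$. So the supremum is a finite maximum for $t$ bounded away from $0$.

It follows that $F_i(\cdot,y)$ is continuous and strictly decreasing on $(0,\infty)$. Its limit at $0^+$ is $\chi(y)\le F_i(0,y)$, and its limit at $+\infty$ is $-\infty$. Therefore $F_i(\cdot,y)$ is strictly decreasing and left-continuous on $\mathbb R$. It has exactly one zero $\pi_i(y)$, which is positive if $\chi(y)>0$ and equals $\psi_i(y)\le0$ otherwise. Define

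$$f_i(x,y)=F_i(\pi_i(x),y).$$

Condition $(A_2)$ holds by construction. The sign of $f_i(x,y)$ is that of $\pi_i(y)-\pi_i(x)$. This proves $(A_1)$ and shows that the solutions are the minimizers of $\pi_i$. Hence $p_i$ is the unique solution.

The set $\{\pi_i\le t\}=\{F_i(t,\cdot)\le0\}$ is closed and convex. So if $x_j\rightharpoonup x$ in $C$ and $t<\pi_i(x)$, then eventually $\pi_i(x_j)>t$ and $f_i(x_j,y)\le F_i(t,y)$. Letting $t\uparrow\pi_i(x)$ proves $(f_3)$.

*Step 4: Consistency.* By (13), the terms with $k>n$ do not affect $F_i(t_n,\cdot)$. Thus $F_i(t_n,\cdot)=\phi_n$. Since $\phi_n(x_n)=0$, we get $\pi_i(x_n)=t_n$, and so $f_i(x_n,\cdot)=\phi_n$ for $i=1,2$ and all $n$. The method therefore produces the same outputs for $f_1$ and $f_2$. These outputs cannot converge weakly to both $p_1$ and $p_2$. □

**Remark 1.** The method used for (iii)⇒(ii) is an enumeration with growing memory, and serves only to prove existence. Algorithm 1 has fixed memory and does not require separability. Theorem 2 concerns sections satisfying $(A_2)$. It does not decide whether (3) can be omitted on every set $C$ when the stronger condition $(f_4)$ is kept.

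## 5. Solving Variational Inequality Problems

Let $G$ assign to each $x\in C$ a nonempty, convex, weakly compact set $G(x)\subset\mathbb E$. Denote by $VI(G,C)$ the set of $p\in C$ for which some $\xi\in G(p)$ satisfies $\langle\xi,y-p\rangle\ge0$ for all $y\in C$.

**Assumption 3.**

- $(G_1)$ If $x,y\in C$ and $\langle\xi,y-x\rangle\ge0$ for some $\xi\in G(x)$, then $\langle\zeta,y-x\rangle\ge0$ for all $\zeta\in G(y)$.
- $(G_2)$ On each segment in $C$, the map $G$ is upper semicontinuous into the weak topology.
- $(G_3)$ The set $VI(G,C)$ is nonempty.

**Corollary 1.** *Let Assumption 3 hold and let $\operatorname{int}C\ne\emptyset$. Run Algorithm 1 with $K=\mathbb E$ and parameters satisfying (4), taking any $\xi_n\in G(w_n)$ when $w_n\in\operatorname{int}C$. Then the iterates converge strongly to the point of $VI(G,C)$ nearest to $a$.*

**Proof.** Put $f(x,y)=\max_{\xi\in G(x)}\langle\xi,y-x\rangle$. Then $(A_1)$ and $(A_2)$ hold, and $G(x)\subset\partial_2f(x,x)$. If $f(x,y)<0$, then $G(x)$ lies in the weakly open set $\{\xi:\langle\xi,y-x\rangle<0\}$. By $(G_2)$, so does $G(x+t(y-x))$ for small $t>0$. This proves $(A_3)$. The minimax theorem on $G(p)\times C$ gives $S=VI(G,C)$, and Theorem 1 applies. □

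## 6. Examples

The following examples are analytical. We write $\{e_i\}$ for the standard basis of $\ell^2$.

**Example 1.** Let $C$ be the unit ball of $\ell^2$ and let $Jx=(-x_2,x_1,-x_4,x_3,\dots)$. Define $f(0,y)=0$ and

$$f(x,y)=\|x\|^{-1/2}\langle Jx,y\rangle,\qquad x\ne0.$$

Assumption 2 holds and $S=\{0\}$, so Theorem 1 applies. Condition $(f_2)$ fails, since the triple $(te_1,0,te_2)$ would give $t^{3/2}\le(c_1+c_2)t^2$ for all small $t>0$. Condition $(f_3)$ also fails: $(e_1+e_j)/2\rightharpoonup e_1/2$, while for $j\ge3$,

$$f\big((e_1+e_j)/2,-e_2\big)=-2^{-3/4}>-2^{-1/2}=f(e_1/2,-e_2).$$

Finally, $f(0,y)=f(y,0)=0$ for all $y$, so the paramonotonicity condition of [14] fails as well.

**Example 2.** Let a closed set $Q\subset\mathbb E$ be the image of the closed unit ball of a separable Banach space under a bounded linear map. The image of a countable dense subset of that ball pierces $Q$. Hence Theorem 2(ii) holds on the following subsets of $\ell^2$, both of which have empty interior:

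$$\Big\{y:\sum_ii^2y_i^2\le1\Big\},\qquad\Big\{y:\sum_i|y_i|\le1\Big\}.$$

**Example 3.** The Hilbert cube $Q=\{y\in\ell^2:|y_i|\le1/i\}$ is not pierceable, because the copies $\frac23p+\frac13Q$ at its uncountably many vertices $p$ are pairwise disjoint. The same argument applies to the control constraint $\{y\in L^2(0,1):|y|\le1\text{ a.e.}\}$. Theorem 2(i) fails on both sets.

**Example 4.** Let $C$ be the nonnegative cone of $\ell^2$ and let $Q=C\cap\mathbb B(0,1)$. Given $z^1,z^2,\dots\in Q$, choose $i_1<i_2<\cdots$ with $z^m_{i_m}<2^{-m-1}$, and put $p=\sum_m2^{-m}e_{i_m}$. No $z^m$ belongs to $\frac12p+\frac12Q$, so $Q$ is not pierceable. By scaling, the same is true for every radius, and Theorem 2(i) fails on $C$.

## 7. Conclusions

Algorithm 1 converges strongly on every problem covered by [8, Theorem 1], using one subgradient and one projection per iteration. When the feasible set has an interior point, it needs no projection, and upper sign continuity replaces both the Lipschitz-type condition and weak upper semicontinuity. For convex lower semicontinuous sections in a separable space, pierceability determines exactly the feasible sets on which a deterministic method can dispense with the Lipschitz-type condition. We have not treated randomized methods or the characterization in nonseparable spaces.

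## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Muu, L.D.; Oettli, W. Convergence of an adaptive penalty scheme for finding constrained equilibria. *Nonlinear Anal.* **1992**, *18*, 1159–1166.
3. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Matecon* **1976**, *12*, 747–756.
4. Tran, D.Q.; Muu, L.D.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
5. Popov, L.D. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* **1980**, *28*, 845–848.
6. Lyashko, S.I.; Semenov, V.V. A new two-step proximal algorithm of solving the problem of equilibrium programming. In *Optimization and Its Applications in Control and Data Sciences*; Springer, 2016; pp. 315–325.
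7. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
8. Rehman, H.u.; Kumam, P.; Argyros, I.K.; Alreshidi, N.A.; Kumam, W.; Jirakitpuwapat, W. A self-adaptive extra-gradient methods for a family of pseudomonotone equilibrium programming with application in different classes of variational inequality problems. *Symmetry* **2020**, *12*, 523.
9. Hieu, D.V.; Strodiot, J.J.; Muu, L.D. Modified golden ratio algorithms for solving equilibrium problems. arXiv:1907.04013.
10. Malitsky, Y. Golden ratio algorithms for variational inequalities. arXiv:1803.08832.
11. Ou, H.; Themelis, A.; Latafat, P. An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936.
12. Deng, L.; Hu, R.; Fang, Y. A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022.
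13. Santos, P.; Scheimberg, S. An inexact subgradient algorithm for equilibrium problems. *Comput. Appl. Math.* **2011**, *30*, 91–107.
14. Yen, L.H.; Muu, L.D. A subgradient method for equilibrium problems involving quasiconvex bifunctions. arXiv:1911.00181.
15. Konnov, I.V. *Combined Relaxation Methods for Variational Inequalities*; Springer, 2001.
16. Díaz Millán, R. A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640.
17. You, P.; Mallada, E. Saddle flow dynamics: Observable certificates and separable regularization. In *Proceedings of the American Control Conference*, 2021; pp. 4817–4823.
18. Zheng, T.; Loizou, N.; You, P.; Mallada, E. Dissipative gradient descent ascent method: A control theory inspired algorithm for min-max optimization. arXiv:2403.09090.
19. Cutkosky, A.; Mehta, H.; Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *Proceedings of ICML*, 2023.
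20. Polyak, B.T. A general method for solving extremal problems. *Dokl. Akad. Nauk SSSR* **1967**, *174*, 33–36.
21. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
22. Haugazeau, Y. *Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes*. Thesis, Université de Paris, 1968.
23. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
24. Stegall, C. The Radon–Nikodym property in conjugate Banach spaces. *Trans. Am. Math. Soc.* **1975**, *206*, 213–223.
25. Bianchi, M.; Pini, R. Coercivity conditions for equilibrium problems. *J. Optim. Theory Appl.* **2005**, *124*, 79–92.
26. Phelps, R.R. *Convex Functions, Monotone Operators and Differentiability*, 2nd ed.; Springer, 1993.
27. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
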